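\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Solution Curves for Riemannian Optimization:\\ A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuation methods for Riemannian optimization follow a curve of critical
points of a parameter-dependent function. S\'eguin and Kressner gave conditions
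under which this curve exists over the whole parameter interval. We give a
simpler proof of their theorem, with the same hypotheses and conclusion. It rests
on one observation: the maximal curves of nondegenerate critical points partition
the set of such points into open subsets, so each of them is also closed. A length
estimate then shows that the parameter range of the curve through the initial
point is both open and compact in $[0,1]$. No curve has to be prolonged past an
endpoint, and no existence theory for differential equations or path lifting is
used.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of the existence theorem behind
numerical continuation on Riemannian manifolds. We begin with the problem that the
theorem addresses. Let $f(\cdot,\lambda)$, $\lambda\in[0,1]$, be a family of
functions on a Riemannian manifold $\M$. A critical point $x_0$ of $f(\cdot,0)$ is
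known and a critical point of $f(\cdot,1)$ is sought. A continuation method
reaches the latter by tracing a curve $x$ with
\begin{equation}\label{eq:critical}
  x(0)=x_0,\qquad \grad f(x(\lambda),\lambda)=0,\quad\forall\lambda\in[0,1].
\end{equation}
If $x_0$ is nondegenerate, the implicit function theorem provides such a curve for
small $\lambda$. The question is whether it reaches $\lambda=1$.

For equations on linear spaces, this is a classical question about global implicit
functions. It has been treated by prolonging a local solution
\cite[Theorem 4.2.1]{KP02}, by integrating a differential equation for the curve
\cite{Waz47,Dav53,Zub26}, and by lifting paths \cite{Rhe69,Blo91,GJ07,BH20}. On
manifolds, Manton \cite{Man12} studied the critical points of a parametrized
family as a submanifold lying over the parameter space. S\'eguin and Kressner
\cite[Theorem 3.1]{SK22} proved that \eqref{eq:critical} is solvable on a complete
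manifold if, on a ball of radius $L$ around $x_0$, the Hessian is invertible and
the predicted speed of the curve is less than $L$. Their proof carries the
prolongation argument of \cite{KP02} over to manifolds.

The proof given here does not grow the curve from $x_0$. We take at once the whole
connected component of $(x_0,0)$ in the set of nondegenerate critical points. This
component is a closed graph, for reasons that involve neither $L$ nor
completeness, and closedness makes any analysis at the ends of the curve
unnecessary.

The ingredients are classical. Maximal implicit functions on connected components
of a zero set were considered by Blot \cite{Blo91}; see the account in
\cite{BH20}. The principle that a regular curve of zeros cannot stop inside a
compact set is familiar from differential topology \cite{Mil65} and from homotopy
methods \cite{CMY78}. The agreement of two curves in Lemma~\ref{lem:branch} is the
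usual argument for uniqueness of lifts, and the length estimate \eqref{eq:length}
is the one used in \cite{SK22}. Our contribution is to combine these ideas into a
short direct proof. None of the results of these works is assumed.

\paragraph{Outline}
Section~\ref{s:euclid} states the local implicit function theorem and reviews the
known ways of making it global. Section~\ref{s:riemann} contains the theorem, its
proof and a comparison with the earlier arguments. Section~\ref{s:rank} records a
consequence for the manifold of fixed-rank matrices, which is not complete.

\section{Euclidean solution curves}\label{s:euclid}

By the \emph{graph} of a curve $x$ defined on an interval $J$ we mean the set
$\{(x(\lambda),\lambda):\lambda\in J\}$. We use the implicit function theorem in
the following standard form; see, e.g., \cite[Chapter 3]{KP02}.

\begin{theorem}[Implicit function theorem]\label{thm:ift}
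Let $G$ be a $C^1$ map from an open set $\Omega\subseteq\R^d\times\R$ to $\R^d$.
Suppose that $G(p)=0$ and that the partial differential $G_x(p)$ in the first
variable is invertible. Then $p$ has an open neighborhood $N\subseteq\Omega$ such
that $G^{-1}(0)\cap N$ is the graph of a $C^1$ curve on an open interval.
\end{theorem}

The statement is local, so it also holds when $\Omega$ is open in $\M\times\R$ for
a $d$-dimensional manifold $\M$. We know of three established ways to pass from
here to a curve on $[0,1]$. They are recalled only for comparison.

\paragraph{Prolongation}
The argument in \cite{SK22} has the following steps.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Solve the equation near the initial point.
\item Observe that solutions starting there agree, and so define one curve on a
      maximal interval $[0,\lambda^*)$.
\item Bound the length of this curve.
\item Assuming $\lambda^*\le1$, obtain a limit point $x^*$ from the Cauchy
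      criterion.
\item Solve the equation again near $(x^*,\lambda^*)$.
\item Match the new curve with the old one, contradicting maximality.
\end{enumerate}
The agreement in (b) and the matching in (f) are left implicit in \cite{SK22}.

\paragraph{Integration}
One can solve $\dot x=-G_x^{-1}G_\lambda$ and note that $G$ is constant along
solutions. For $G\in C^1$ the right-hand side is merely continuous. This route
therefore needs Peano's existence theorem, followed by the extension theorem for
solutions of differential equations \cite[Chapter II]{Har82}. The extension
theorem contains the counterpart of (d)--(f). These steps are written out in
\cite[Section 5]{Zub26}, where the right-hand side is assumed locally Lipschitz.

\paragraph{Path lifting}
One can show that the projection of the zero set to the parameter space has the
continuation property, and then invoke a lifting or covering theorem
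\cite{Rhe69,GJ07,BH20}. Verifying the property amounts to (c) and (d), while the
theorem invoked supplies (b), (e) and (f).

\section{Solution curves for Riemannian optimization}\label{s:riemann}

\subsection{The existence theorem}

Let $\M$ be a $d$-dimensional Riemannian manifold with metric
$\langle\cdot,\cdot\rangle$, Levi-Civita connection $\nabla$ and distance $\dist$,
and write $B(x_0,L)=\{z\in\M:\dist(x_0,z)<L\}$. The gradient of $f(z,\lambda)$ and
its Hessian, $\Hess f[\xi]=\nabla_\xi\grad f$, are taken with respect to $z$. The
derivative $\partial_\lambda\grad f(z,\lambda)$ is taken in the fixed vector space
$T_z\M$.

\begin{theorem}[{S\'eguin and Kressner \cite[Theorem 3.1]{SK22}}]\label{thm:main}
Suppose that $\M$ is complete. Let $\U\subseteq\M$ and $V\subseteq\M\times\R$ be
open sets with $\U\times[0,1]\subset V$, and let $f\in C^2(V,\R)$. Let $x_0\in\U$
and $L>0$ satisfy $\grad f(x_0,0)=0$ and $B(x_0,L)\subseteq\U$. Assume that, at
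each $(z,\lambda)\in\U\times[0,1]$,
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\Hess f(z,\lambda)$ has rank $d$,
\item $\|\Hess f(z,\lambda)^{-1}[\partial_\lambda\grad f(z,\lambda)]\|_z<L$.
\end{enumerate}
Then \eqref{eq:critical} has a solution $x\in C^1(J,\M)$ defined on an open
interval $J\supset[0,1]$. For all $\lambda\in[0,1]$, it satisfies the Riemannian
Davidenko equation
\begin{equation}\label{eq:davidenko}
  \Hess f(x(\lambda),\lambda)[\dot x(\lambda)]
  +\partial_\lambda\grad f(x(\lambda),\lambda)=0 .
\end{equation}
\end{theorem}

Besides Theorem~\ref{thm:ift}, the only result we quote is the Hopf--Rinow
theorem, in the form that closed balls in a complete Riemannian manifold are
compact \cite[Chapter 7]{dC92}. Even this is only a convenience; see
Remark~\ref{rem:HR}.

\subsection{Branches of critical points}

Consider the sets
\[
  W=\{(z,\lambda)\in V: z\in\U,\ \Hess f(z,\lambda)\text{ is invertible}\},
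  \qquad
  Z=\{p\in W:\grad f(p)=0\}.
\]
Since $f$ is $C^2$, the set $W$ is open in $\M\times\R$.

\begin{definition}[Branch]
A \emph{branch} is a relatively open subset of $Z$ that is the graph of a $C^1$
curve on an open interval.
\end{definition}

\begin{lemma}\label{lem:branch}
Every point of $Z$ lies on a branch that is closed in $Z$. The curve of any branch
satisfies \eqref{eq:davidenko} on its whole interval.
\end{lemma}

\begin{proof}
Let $p\in Z$. On a neighborhood of $p$ in $W$, define a $C^1$ map $G$ to $\R^d$ by
$G_j=\langle\grad f,E_j\rangle$, where $E_1,\dots,E_d$ is a smooth local frame of
$\M$. It has the same zeros as $\grad f$. Because $\grad f(p)=0$, the product rule
gives
\[
  \mathrm{D}G_j(p)[\xi,s]
  =\langle\Hess f(p)[\xi]+s\,\partial_\lambda\grad f(p),\,E_j\rangle .
\]
Taking $s=0$ shows that $G_x(p)$ is invertible, so $p$ lies on a branch by
Theorem~\ref{thm:ift}. Since $G$ vanishes along any branch through $p$, taking
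$(\xi,s)=(\dot x,1)$ gives \eqref{eq:davidenko} at $p$.

Suppose that two branches $\Gamma_1,\Gamma_2$, with curves $x_i:J_i\to\M$, meet.
The nonempty set
\[
  \{\lambda\in J_1:(x_1(\lambda),\lambda)\in\Gamma_2\}
  =\{\lambda\in J_1\cap J_2:x_1(\lambda)=x_2(\lambda)\}
\]
is open by its first description and closed in the interval $J_1\cap J_2$ by its
second. Thus $x_1=x_2$ on $J_1\cap J_2$. It follows that any union of branches
with a common point is a branch.

Let $\Gamma$ be the union of all branches through $p$. If a branch $\Gamma'$ meets
$\Gamma$, then $\Gamma\cup\Gamma'$ is a branch through $p$, so
$\Gamma'\subseteq\Gamma$. Hence $Z\setminus\Gamma$ is a union of branches, and is
therefore open in $Z$.
\end{proof}

Being connected, open and closed, $\Gamma$ is the connected component of $p$ in
$Z$. It remains to see that the component of $(x_0,0)$ extends over $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
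By (i), $(x_0,0)\in Z$. Let $\Gamma$ be a closed branch through this point, let
$x:J\to\U$ be its curve, and put $I=J\cap[0,1]$. The interval $I$ contains $0$ and
is open in $[0,1]$. By \eqref{eq:davidenko} and (ii), $\|\dot x\|<L$ on $I$. Since
the length of $I$ lies in $(0,1]$,
\begin{equation}\label{eq:length}
  \ell:=\int_I\|\dot x(\lambda)\|\,\mathrm{d}\lambda<L .
\end{equation}
Thus $x(I)$ lies in the compact ball $K=\{z:\dist(x_0,z)\le\ell\}\subseteq\U$.

The zeros of $\grad f$ in $K\times[0,1]$ form a compact set $S$, and
$S\subseteq Z$ by (i). As $\Gamma$ is closed in $Z$, the set
\[
  \Gamma\cap S=\{(x(\lambda),\lambda):\lambda\in I\}
\]
is compact, and so is its projection $I$. Hence $I$ is nonempty, open and closed
in $[0,1]$, which means that $J\supset[0,1]$. Finally, \eqref{eq:critical} holds
because $(x_0,0)\in\Gamma\subseteq Z$, and \eqref{eq:davidenko} holds by
Lemma~\ref{lem:branch}.
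\end{proof}

\subsection{Comparison with earlier proofs}

In terms of the list in Section~\ref{s:euclid}, the proof retains the local step
(a), the agreement in (b) and the estimate (c). The local step is done once, at an
arbitrary point of $Z$. A single use of the product rule yields both the
hypothesis of Theorem~\ref{thm:ift} and the Davidenko equation, without
differentiating a chart.

The endpoint analysis (d)--(f) is present in all three earlier routes, either
explicitly or inside a quoted theorem. Here it is replaced by two one-line facts:
the complement of $\Gamma$ is a union of open sets, and the projection of a
compact set is compact. The saving comes from using the agreement of solutions,
which prolongation needs anyway, for all branches rather than only for those
through $(x_0,0)$. There is no maximal time $\lambda^*$, no Cauchy sequence, no
restart and matching at a limit point, and no argument by contradiction. The curve
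extends beyond $0$ and $1$ without further work, since $J$ is open from the start.

\begin{remark}\label{rem:HR}
If completeness is understood in the metric sense, the Hopf--Rinow theorem can be
avoided by taking for $K$ the closure of $x(I)$. The set $x(I)$ is totally
bounded, as a Lipschitz image of a bounded interval, so its closure in the
complete space $\M$ is compact. This closure lies in $\U$ by \eqref{eq:length}.
\end{remark}

\begin{remark}\label{rem:more}
The proof uses (i) and (ii) only at zeros of $\grad f$. It uses completeness only
through the compactness of the closed balls of radius less than $L$ around $x_0$.
It also gives uniqueness: the graph of a continuous solution $[0,1]\to\U$ of
\eqref{eq:critical} is a connected subset of $Z$ containing $(x_0,0)$, so it lies
in $\Gamma$.
\end{remark}

\section{Application to matrices of fixed rank}\label{s:rank}

The matrix completion problem in \cite[Section 5]{SK22} is posed on the embedded
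submanifold $\M_k\subset\R^{m\times n}$ of matrices of rank $k\ge1$, with the
metric induced by the Frobenius norm. This manifold is not complete, since $tX$
tends to the zero matrix as $t\downarrow0$. Nevertheless, the conclusion of
Theorem~\ref{thm:main} holds on $\M_k$ under the remaining hypotheses, provided
that $L\le\sigma_k(X_0)$. Here $\sigma_k(X_0)$ is the smallest positive singular
value of the initial point $X_0$.

To see this, let $0\le\ell<L$. The set
\[
  C=\{X\in\R^{m\times n}:\rank X\le k,\ \|X-X_0\|_F\le\ell\}
\]
is compact. It lies in $\M_k$, because Weyl's inequality gives
$\sigma_k(X)\ge\sigma_k(X_0)-\|X-X_0\|_F>0$ on $C$. Since
$\|X-X_0\|_F\le\dist(X_0,X)$, the closed ball of radius $\ell$ around $X_0$ in
$\M_k$ is a closed subset of $C$. It is therefore compact, and
Remark~\ref{rem:more} applies.

\section{Conclusions}

We have proved the existence theorem of S\'eguin and Kressner under its original
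hypotheses by separating two facts. Nondegeneracy alone makes each component of
the critical set a closed graph that solves the Davidenko equation. The speed
bound then keeps the component of the initial point in a compact set for
$\lambda\in[0,1]$, which forces it to cover that interval. Apart from elementary
topology, the argument needs only the local implicit function theorem.

\begin{thebibliography}{CMY78}

\bibitem[BH20]{BH20}
T.~Berger and F.~E. Haller.
On an extension of a global implicit function theorem.
arXiv:2004.04427, 2020.

\bibitem[Blo91]{Blo91}
J.~Blot.
On global implicit functions.
\emph{Nonlinear Anal.}, 17(10):947--959, 1991.

\bibitem[CMY78]{CMY78}
S.-N. Chow, J.~Mallet-Paret, and J.~A. Yorke.
Finding zeroes of maps: homotopy methods that are constructive with probability
one. \emph{Math. Comp.}, 32:887--899, 1978.

\bibitem[Dav53]{Dav53}
D.~F. Davidenko.
On a new method of numerical solution of systems of nonlinear equations.
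\emph{Dokl. Akad. Nauk SSSR}, 88:601--602, 1953.

\bibitem[dC92]{dC92}
M.~P. do~Carmo.
\emph{Riemannian Geometry}. Birkh\"auser, Boston, 1992.

\bibitem[GJ07]{GJ07}
O.~Gut\'u and J.~A. Jaramillo.
Global homeomorphisms and covering projections on metric spaces.
\emph{Math. Ann.}, 338:75--95, 2007.

\bibitem[Har82]{Har82}
P.~Hartman.
\emph{Ordinary Differential Equations}. Birkh\"auser, Boston, 1982.

\bibitem[KP02]{KP02}
S.~G. Krantz and H.~R. Parks.
\emph{The Implicit Function Theorem: History, Theory, and Applications}.
Birkh\"auser, Boston, 2002.

\bibitem[Man12]{Man12}
J.~H. Manton.
Optimisation geometry. arXiv:1212.1775, 2012.

\bibitem[Mil65]{Mil65}
J.~W. Milnor.
\emph{Topology from the Differentiable Viewpoint}.
University Press of Virginia, Charlottesville, 1965.

\bibitem[Rhe69]{Rhe69}
W.~C. Rheinboldt.
Local mapping relations and global implicit function theorems.
\emph{Trans. Amer. Math. Soc.}, 138:183--198, 1969.

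\bibitem[SK22]{SK22}
A.~S\'eguin and D.~Kressner.
Continuation methods for Riemannian optimization.
\emph{SIAM J. Optim.}, 32, 2022. Cited here in the version arXiv:2106.08839.

\bibitem[Wa\.z47]{Waz47}
T.~Wa\.zewski.
Sur l'\'evaluation du domaine d'existence des fonctions implicites r\'eelles ou
complexes. \emph{Ann. Soc. Polon. Math.}, 20, 1947.

\bibitem[Zub26]{Zub26}
O.~Zubelevich.
On zeros of homotopic mappings, fixed point problems, and inverse functions.
arXiv:2603.20794, 2026.

\end{thebibliography}

\end{document}
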